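# A conditional game of cube-root length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two inference algorithms disagree about a model with $n$ variables, and one of them is accurate. Known games for deciding which one must re-run them once per variable. We show that about $n^{1/3}$ runs suffice when a run returns a partition function estimate and a sample, and about $n^{1/2}$ when it returns the estimate and marginals. The inaccurate algorithm need not be self-consistent, and $n$ can be replaced by the treewidth. We prove lower bounds matching both exponents, the first of them for games with a fixed variable order.

## 1 INTRODUCTION

When two reasoners disagree about a long calculation, they rarely settle the matter by reading all of it aloud. They narrow the dispute down to one step which anybody can check. Eaton's conditional game [1] gives approximate inference algorithms a way of arguing, and so of being compared on models where exact answers are unavailable. But the game fixes the variables one at a time and repeats inference after each. Eaton singled out this complete traversal as its basic weakness, and asked for a game which could be played locally.

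This paper shows that the traversal can be avoided, and determines how much of it must remain. Up to logarithmic factors, the number of runs needed to identify the accurate algorithm is as follows.

| A run returns an estimate of $Z$ and | Sufficient | Necessary |
|---|---|---|
| one sample | $n^{1/3}$ | $n^{1/3}$ (fixed variable order) |
| all single-variable marginals | $n^{1/2}$ | $n^{1/2}$ (any order) |

Given a tree decomposition with bags of size $w$, play descends into smaller and smaller regions of the graph, and the upper bounds become $w^{1/3}$ and $w^{1/2}$. On a square grid, two sampling algorithms can therefore be compared in about $n^{1/6}$ runs. The cost depends only logarithmically on the size of the disagreement.

## 2 BACKGROUND

Disputes about large sums are usually resolved one variable at a time. This is true of the conditional game, of the sum-check protocol [2], and of the certifiable sum protocol of Canetti, Linder and Wagaman [3]. Hirahara [4] studies the general problem of identifying an honest oracle in polynomial time. A deterministic computation can be refereed in logarithmically many steps by bisection [5], but the debate protocol of [6] for randomized computations again goes through every step.

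Sublinear bounds are known for the number of parallel *rounds* needed to sample from conditional marginals [7, 8]. Those algorithms still query a different condition for each variable, so their number of runs is at least linear. They also trust their oracle, whereas our referee must extract a contradiction from an arbitrary one.

Several of our tools are borrowed. Section 3.4 takes from [7, 8] the use of product proposals, a binary tree of intervals, and an entropy estimate which goes back to the pinning lemma [9, 10]. Lemma 1 is a weighted form of the Garsia–Milne involution principle [11]. The balance between long and short steps, and the exposure argument of section 4.2, are in the spirit of Karp, Upfal and Wigderson [12]. Preceding a local search by random trials is an idea of Aldous [13].

The new ingredient is a random threshold which can only rise. It bounds the length of the search however inconsistent the opponent may be. We know of no earlier game for general models which uses $o(n)$ runs.

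## 3 THE SHORT GAME

Let $\psi(x)=\prod_\alpha\psi_\alpha(x_\alpha)$ be a strictly positive factor graph on $n$ binary variables, with distribution $P\propto\psi$. A *condition* $\sigma$ assigns values to some variables and leaves $f(\sigma)$ of them free. Write $Z(\sigma)$ for the sum of $\psi$ over the completions of $\sigma$.

A *run* of a player $Q$ at $\sigma$ returns an estimate $Z_Q(\sigma)>0$. In the *sampling interface* it also returns a random completion of $\sigma$. In the *marginal interface* it also returns marginals $q_i(\cdot|\sigma)$ for all free variables. Estimates and marginals are fixed functions of $\sigma$, and samples are drawn independently. The referee can evaluate $\psi$.

A player is *$\delta$-accurate* if, for every $\sigma$, its estimate and marginals are within a factor $e^{\pm\delta}$ of the truth, and its sample is within total variation $\delta$ of $P(\cdot|\sigma)$.

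### 3.1 Fouls

A *foul* by a player $R$ is an instance of one of the inequalities

$$Z_R(x)<e^{-\delta}\psi(x), \tag{1}$$

$$Z_R(\sigma,x_i{=}0)+Z_R(\sigma,x_i{=}1)>e^{2\delta}Z_R(\sigma), \tag{2}$$

$$Z_R(\sigma,x_A)\,Z_R(\sigma,x_B)>e^{3\delta}Z_R(\sigma)\,\psi(\sigma,x_A,x_B). \tag{3}$$

In (3), $A$ and $B$ partition the free variables and no factor touches both. A $\delta$-accurate player never commits a foul.

The burden of proof lies on the player with the larger estimate, whom we call $Q$. The referee uses $Q$ to search for a foul by $R$. If one is found within a time limit, $Q$ wins. If time runs out, or some instruction cannot be carried out, $R$ wins. An accurate $R$ therefore always wins, and we need only analyze the search when $Q$ is accurate.

### 3.2 A search problem

We first isolate the main step. Let $P$ be a positive distribution on $\{0,1\}^m$, and let $Y$ be a real *score* on prefixes, with $y=Y(\emptyset)>0$. The score will later measure how much the players disagree.

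A prefix $v$ is *terminal* if $Y(v)\ge2y$, or if $|v|=m$ and $Y(v)>0$. At each prefix with $|v|<m$ there is a *test*, which passes only if

$$p(0|v)\,Y(v0)+p(1|v)\,Y(v1)\ \ge\ Y(v). \tag{4}$$

Here $p(\cdot|v)$ is a positive distribution to be specified. A *query* is an evaluation of $Y$, a test, or a request for a sample or for marginals.

The search *succeeds*, and stops at once, when a test fails or $Y$ is evaluated at a terminal prefix. We will use (4) only when none of its three prefixes is terminal. So we may reset the score of every terminal prefix to $2y$, and we do so.

Moving to the better child at each step succeeds in $m$ steps. Bisection can find a place where the score falls, but the fall may be legitimate, being balanced by a rise at the other child. We need a way to continue from that child without losing control of the distribution of the search.

A *state* is a prefix together with a real *level* $u$ from a bounded interval. A random collection of states has *intensity at most $g$* if the expected number lying in any set is at most the integral of $g$ over that set. Here we sum over prefixes and integrate over levels.

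Let $\Delta=\Delta^+-\Delta^-$ be a signed function of states. A randomized routine *settles* $\Delta$ if:

- it accepts states with $\Delta>0$ and returns only states with $\Delta<0$;
- for every $\gamma>0$, it turns inputs of intensity at most $\gamma\Delta^+$ into outputs of intensity at most $\gamma\Delta^-$.

The routine uses fresh coins at each call, and it need not return.

Suppose $\Delta=\Delta_1+\dots+\Delta_r$ and routine $j$ settles $\Delta_j$. Put $\Delta_0=-\Delta$. The *relay* repeats the following step on its current state $z$. It picks $j\in\{0,\dots,r\}$ with probability proportional to $\Delta_j^+(z)$. If $j=0$ it returns $z$, and otherwise it replaces $z$ by the output of routine $j$.

**Lemma 1.** *The relay settles $\Delta$. If its inputs have intensity at most $\gamma\Delta^+$, its calls to routine $j$ have intensity at most $\gamma\Delta_j^+$. It never picks $0$ first, and never picks the same index twice in succession.*

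*Proof.* The terms sum to zero, so $\sum_{j\ge0}\Delta_j^+=\sum_{j\ge0}\Delta_j^-$. Call this function $\Sigma$. An input has $\Delta_0<0$, and an output of routine $j$ has $\Delta_j<0$. Hence $\Sigma>0$ at every step, and the last claim holds.

Suppose the states entering the first $t$ steps have total intensity at most $\gamma\Sigma$, as is true for $t=0$. During those steps, index $j$ is picked with intensity at most $\gamma\Delta_j^+$. The states entering the first $t+1$ steps are the inputs and the outputs of these calls. Their intensity is at most

$$\gamma\Delta_0^-+\sum_{j\ge1}\gamma\Delta_j^-=\gamma\Sigma .$$

By induction, each $j$ is picked with total intensity at most $\gamma\Delta_j^+$. For $j=0$ this is $\gamma\Delta^-$. □

Our basic routine is the *pivot* at $v$. It accepts a state $(va,u)$ with $Y(va)\le u<Y(v)$. It tests $v$, evaluates the other child $v\bar a$, and returns $(v\bar a,u')$ with $u'$ uniform on $[Y(v),Y(v\bar a))$. If the search has not stopped, then (4) gives

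$$p(a|v)\,\big(Y(v)-Y(va)\big)\ \le\ p(\bar a|v)\,\big(Y(v\bar a)-Y(v)\big), \tag{5}$$

so this interval is nonempty. A pivot raises the level to at least $Y(v)$, and no other operation will change the level.

We will nest relays along a balanced binary tree of intervals of positions. By Lemma 1, control never reverses direction at a relay. Between consecutive calls to non-recursive routines, it climbs the tree and then descends. Each such call therefore accounts for $O(\log 2m)$ queries.

### 3.3 Players who sample

**Theorem 1.** *Suppose $p(a|v)=P(a|v)$, and that we can sample from $P$ given any prefix. For every score $Y$, the search problem can be solved with probability at least $1/2$ using $O(m^{1/3}\log 2m)$ queries.*

*Proof.* Put

$$\lambda=\log_2 2m,\qquad k=\lceil m^{2/3}/\lambda\rceil,\qquad h=\frac{yk}{2m}\le\frac y2,\qquad \Psi(v)=Y(v)+\frac{y|v|}{2m}.$$

We first climb $\Psi$ by random trials, and then audit the prefix reached.

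**(a) Climbing.** At the current prefix $v$, let $k'=\min(k,m-|v|)$, and let $X_t$ be $v$ extended by $t$ values sampled from $P(\cdot|v)$. A *trial* takes $t=k'$ with probability $1/2$, and otherwise takes $t$ uniformly from $\{0,\dots,k'-1\}$. It moves to $X_t$ if this increases $\Psi$. Its expected gain is

$$g(v)=\frac12G_{k'}+\frac1{2k'}\sum_{t<k'}G_t,\qquad G_t=\mathbb E\,\big(\Psi(X_t)-\Psi(v)\big)^+ .$$

Start at $\emptyset$ and perform a number of trials chosen uniformly from $\{0,\dots,M-1\}$, where $M=\lceil384\,m/k\rceil$.

The total gain over $M$ trials is at most $3y/2$, since $\Psi$ starts at $y$ and never exceeds $5y/2$. By Markov's inequality, the probability that we end at a nonterminal $v$ with $g(v)>h/16$ is at most

$$\frac{16}{h}\cdot\frac{3y}{2M}\le\frac18 .$$

Assume then that $v$ is nonterminal and $g(v)\le h/16$. Since $\Psi(v)\ge y$, we have $Y(v)\ge y/2\ge h$. In particular $|v|<m$.

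Put $F_t=(Y(X_t)-Y(v)+h)^+$. Then $F_t\le h+(\Psi(X_t)-\Psi(v))^+$ for every $t$, and $F_k=(\Psi(X_k)-\Psi(v))^+$ when $k'=k$. Hence

$$\sum_{t<k'}\mathbb EF_t\le\frac98kh,\qquad\text{and}\qquad \mathbb EF_k\le\frac h8\ \text{ if }k'=k. \tag{6}$$

**(b) The audit.** Number the positions after $v$ as $1,\dots,k'$, and condition everything on $v$. Levels lie in $[Y(v)-h,\,2y)$. Let $\chi_t=1\{u<Y(vx_{1:t})\}$. For an interval $I=(s,e]$ define

$$\Delta_I(x_{1:e},u)=P(x_{1:e})\,(\chi_s-\chi_e).$$

If $I$ has length one, the pivot settles $\Delta_I$. Indeed, by (5), the positive mass at the lower child of a prefix is at most the negative mass at the higher child, and the pivot spreads the former uniformly over the latter.

Otherwise split $I$ at its midpoint $c$ into $I'=(s,c]$ and $I''=(c,e]$. Then

$$\Delta_I=\Delta_{I'}\,P(x_{c+1:e}|x_{1:c})+\Delta_{I''}.$$

The first term is settled by calling the routine for $I'$ and then resampling $x_{c+1:e}$. The second is settled by the routine for $I''$. So the relay settles $\Delta_I$.

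Only one of this relay's three terms can be positive, so it needs no numerical values of $P$:

| $(\chi_s,\chi_c,\chi_e)$ | Action |
|---|---|
| $(1,0,\cdot)$ | call $I'$, then resample $I''$ |
| $(\cdot,1,0)$ | call $I''$ |
| $(0,\cdot,1)$ | return |

The audit draws $x_{1:k'}$ from $P$, and $u$ uniformly from $[Y(v)-h,Y(v))$. If $\chi_{k'}=1$ it gives up. Otherwise it calls the routine for $(0,k']$, and gives up if that routine returns.

The input to this call has intensity at most $\Delta^+_{(0,k']}/h$. By Lemma 1, the calls to each interval $I$ have intensity at most $\Delta_I^+/h$, and the final return has intensity at most $\Delta^-_{(0,k']}/h$.

Both ways of giving up require $u<Y(vx_{1:k'})$, and both have intensity at most $P(x_{1:k'})/h$. The first has $u<Y(v)$ and the second has $u\ge Y(v)$. Their total probability is therefore at most $\mathbb EF_{k'}/h$.

If $k'=k$, this is at most $1/8$ by (6). If $k'<k$, the audit cannot give up, because $u\ge0$ and a complete prefix of positive score is terminal.

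**(c) The cost.** Put $u_0=Y(v)-2h$ and $\theta=\min(1,\sqrt{\lambda/k})$. Call a pivot at $v'$ with input level $u$ *long* if

$$Y(v')-u\ \ge\ \theta\,(u-u_0),$$

and *short* otherwise.

A long pivot multiplies $u-u_0$ by at least $1+\theta$. This quantity never decreases, and it lies between $h$ and $5y/2\le5mh$. So there are $O(\lambda/\theta)$ long pivots.

For a short pivot at $v'=X_t$, the level lies in an interval of length at most $\theta(Y(v')-u_0)=\theta(F_t+h)$. Pivots at $v'$ have intensity at most $P(v'|v)/h$ per unit of level. By (6), the expected number of short pivots is at most

$$\frac\theta h\sum_{t<k'}\mathbb E(F_t+h)\le3\theta k .$$

The expected number of pivots is thus $O(\lambda+\sqrt{k\lambda})=O(m^{1/3})$, and the expected cost of the audit is $O(m^{1/3}\lambda)$. Cutting it off at eight times this bound adds at most $1/8$ to the failure probability. Climbing costs $O(m/k)=O(m^{1/3}\lambda)$. The total failure probability is at most $3/8$. □

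### 3.4 Players who report marginals

Without samples, we propose values from products of marginals and correct the proposals inside the same relay. We now use the freedom to choose the variable order, so $Y$ and the tests are taken to be defined on all conditions.

**Theorem 2.** *Suppose a query at a condition $v$ gives a weight $W(v)>0$ and positive marginals $q_i(\cdot|v)$ such that*

$$W(\emptyset)=1,\qquad W(v)\,q_i(a|v)\le W(v,x_i{=}a),\qquad W(v)\le e^5P(v), \tag{7}$$

*and each $q_i(\cdot|v)$ is within total variation $1/m$ of the true conditional marginal. Take $p=q$ in (4). With a uniformly random variable order, the search problem can be solved using $O(\sqrt m\,\log^2 2m)$ queries in expectation.*

*Proof.* Number the variables in the random order. Levels lie in $[0,2y)$. Put

$$\omega_t=W(x_{1:t})\,1\{u<Y(x_{1:t})\},\qquad D_s^J=\prod_{i\in J}q_i(x_i|x_{1:s}),$$

and for $I=(s,e]$ define $\Delta_I=\omega_sD_s^I-\omega_e$.

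Suppose $I$ has length one, and write $v=x_{1:s}$. By (7), $\Delta_I$ is positive only when $Y(va)\le u<Y(v)$, where it equals $W(v)q(a|v)$. By (5), the pivot turns this into intensity at most $W(v)q(\bar a|v)\le W(v\bar a)$, on states where $\Delta_I=-W(v\bar a)$. So the pivot settles $\Delta_I$.

For longer intervals, split as before and use the identity

$$\Delta_I=\Delta_{I'}D_s^{I''}+\omega_c\big(D_s^{I''}-D_c^{I''}\big)+\Delta_{I''}. \tag{8}$$

The first term is settled by calling $I'$ and then redrawing $x_{I''}$ from $D_s^{I''}$. The last is settled by calling $I''$.

The middle term is settled by a *refresh*. This keeps $x_{1:c}$ and $u$, and redraws $x_{I''}$ with probability proportional to $(D_c^{I''}-D_s^{I''})^+$. The positive and negative parts of a difference of distributions have equal mass, so the intensities match. Both distributions are known products, so a refresh needs no further queries.

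Start with $x$ drawn from $D_0^{(0,m]}$ and $u$ uniform on $[0,y)$. Unless $x$ is terminal, this gives an input for $(0,m]$ of intensity at most $\Delta_{(0,m]}^+/y$. The routine cannot return, since $\Delta_{(0,m]}<0$ only at terminal prefixes. It remains to count pivots and refreshes.

At most $2\sqrt m$ pivots have $Y(v)-u\ge y/\sqrt m$, because the level never falls. By Lemma 1 and (7), the expected number of other pivots is at most

$$\frac1y\sum_{t<m}\ \sum_{|v|=t}W(v)\,\frac y{\sqrt m}\le e^5\sqrt m .$$

Likewise, the expected number of refreshes at $I$ is at most

$$2e^5\,\mathbb E_P\,\mathrm{TV}\big(D_s^{I''},D_c^{I''}\big).$$

Let $\eta_t$ be the conditional entropy of $x_{t+1}$ given $x_{1:t}$ under $P$, averaged over the order. By symmetry of the order, $\log2\ge\eta_0\ge\dots\ge\eta_{m-1}\ge0$.

With exact marginals, the Kullback–Leibler divergence of $D_c^{I''}$ from $D_s^{I''}$ would have mean $|I''|(\eta_s-\eta_c)$. By Pinsker's inequality and the accuracy of $q$, the mean total variation is at most

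$$\sqrt{|I''|(\eta_s-\eta_c)/2}+2|I''|/m .$$

The intervals at one depth of the tree are disjoint. By Cauchy–Schwarz, their contributions sum to at most $\sqrt m+2$. So there are $O(\sqrt m\log2m)$ refreshes in expectation, and each pivot or refresh accounts for $O(\log 2m)$ queries. □

### 3.5 Naming the winner

We now combine the searches into a game. Suppose we are given a tree decomposition of the model with bags of size at most $w$. The choice $w=n$ is always available.

**Theorem 3.** *Let $0<\delta\le1/n$. Suppose one of two players is $\delta$-accurate, and that at some given condition their estimates of $\log Z$ differ by at least $12n\delta$. Put $\Lambda=\log(2n/w)\,\log(2/\delta)$.*

*(i) In the sampling interface, the referee names the accurate player with probability at least $9/10-\delta T$, using*

$$T=O\big(w^{1/3}\log(2w)\,\Lambda\big)\ \text{runs}.$$

*If $w=n$ and the given condition is empty, it conditions only on prefixes of a fixed order.*

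*(ii) In the marginal interface, it does so with probability at least $9/10$, using*

$$T=O\big(w^{1/2}\log^2(2w)\,\Lambda\big)\ \text{runs}.$$

*In both cases it evaluates $\psi$ at $O(\log(2n/w))$ points.*

The term $\delta T$ in (i) tends to zero as $n$ grows, and is absent if the samples are exact.

*Proof.* By section 3.1, we may assume that the accurate player $Q$ has the larger estimate. Assume for now that its samples are exact.

Let $L=\log(Z_Q/Z_R)$. If the given condition is complete, it is already a foul (1). Otherwise play proceeds in stages, each starting from a condition $\sigma$ with

$$f=f(\sigma)\ge1,\qquad L(\sigma)\ge12\delta f. \tag{9}$$

If $f\le w$, let $S$ be all the free variables. Otherwise choose a nonempty set $S$ of at most $w$ free variables such that the rest split into sets $A,B$ of size at most $2f/3$, with no factor touching both. The tree decomposition provides such a set [14].

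**(a) Fixing $S$.** For a condition $v$ on $|v|$ variables of $S$, define

$$Y(v)=1-\exp\Big(\delta\big[12(f-|S|)+6+5(|S|-|v|)\big]-L(\sigma v)\Big).$$

Then $Y<1$ everywhere. By (9),

$$Y(\emptyset)\ge1-e^{(6-7|S|)\delta}\ge1-e^{-\delta}\ge\delta/2 .$$

The test at $v$ checks (2) for the next variable, and fails if it finds a foul. Whether $p$ is the true marginal or that of $Q$, accuracy gives $p(a|v)\le e^{3\delta}Z_Q(\sigma va)/Z_Q(\sigma v)$. So when the test passes,

$$\sum_ap(a|v)\,e^{-L(\sigma va)}\le e^{3\delta}\,\frac{\sum_aZ_R(\sigma va)}{Z_Q(\sigma v)}\le e^{5\delta}e^{-L(\sigma v)} .$$

This is (4).

Apply Theorem 1, repeating it until it succeeds, or Theorem 2. For the latter, if the search starts at the condition $\sigma'$, take $W(v)=e^{3\delta|v|}Z_Q(\sigma'v)/Z_Q(\sigma')$. The hypotheses of Theorem 2 follow from accuracy and $\delta\le1/n$.

A successful search finds a foul, or fixes all of $S$ with positive score, or doubles the score. In the last case we search again from the new condition, on the remaining variables of $S$ and with the same $Y$. The score can double at most $\log_2(2/\delta)$ times. Unless a foul is found, we reach a condition $\tau$ fixing $S$ with

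$$L(\tau)>12\delta f(\tau)+6\delta. \tag{10}$$

**(b) Choosing a side.** If $\tau$ is complete, then $Z_R(\tau)<e^{-6\delta}Z_Q(\tau)\le e^{-5\delta}\psi(\tau)$, which is a foul. If exactly one of $A,B$ is empty, the next stage starts at $\tau$.

Otherwise choose any values $x_A,x_B$ and check (3). The true values satisfy

$$Z(\tau)\,\psi(\tau,x_A,x_B)=Z(\tau,x_A)\,Z(\tau,x_B),$$

and those of $Q$ satisfy this within a factor $e^{3\delta}$. If there is no foul, then by (10),

$$L(\tau,x_A)+L(\tau,x_B)\ \ge\ L(\tau)-6\delta\ >\ 12\delta(|B|+|A|).$$

So one of these two conditions satisfies (9), and the next stage starts there.

**(c) The cost.** Each stage reduces $f$ to at most $2f/3$, and a stage with $f\le w$ ends in a foul. There are therefore $O(\log(2n/w))$ stages and $O(\Lambda)$ successful searches, each on at most $w$ variables. A query costs $O(1)$ runs.

Take $T$ to be ten times the resulting bound on the expected cost, and apply Markov's inequality. Finally, the at most $T$ samples of $Q$ can be coupled to exact samples, except with probability $\delta T$. □

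Thus a disagreement of size $\epsilon\le1$ can be resolved whenever the better player has error at most $\epsilon/(12n)$. Taking $\delta=\epsilon/(12n)$, the cost depends on $\epsilon$ only through $\log(n/\epsilon)$.

An algorithm which reports only marginals can also play, provided it accepts one extra variable. Add a gate $x_0\in\{0,1\}$, as in [15], and replace each $\psi_\alpha$ by $\psi_\alpha^{x_0}$. The odds of $x_0$ given $\sigma$ are $Z(\sigma)/2^{f(\sigma)}$, and conditioning on $x_0=1$ restores the original model. So marginals which are $\delta/2$-accurate on the enlarged model give a $\delta$-accurate player.

## 4 LOWER BOUNDS

In this section the referee knows $\psi$ only through evaluations. It is promised that one player is exact, and that the two estimates of $Z$ differ by a factor of at least $3/2$. It must name the exact player with probability $2/3$. It may use any method, and need not find a foul.

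### 4.1 Samples

**Theorem 4.** *In the sampling interface, a referee which conditions only on prefixes of a fixed order, and evaluates $\psi$ at most $N\ge1$ times, needs $\Omega\big((n/\log(nN))^{1/3}\big)$ runs.*

*Proof.* We first allow zeros. Let $\ell=\lceil\log_2(1000\,n(n+N))\rceil$, and let $r$ be the largest multiple of $4$ with $r^3\ell\le n$. We may assume $r\ge16$. Leftover variables are made independent and uniform, and we ignore them.

**(a) Two worlds.** Build a random tree of depth $r^3$. The children of each node carry distinct, uniformly random $\ell$-bit labels, so that nodes are prefixes.

Each node has an integer *height* $H(v)\ge0$, and the root has height $H_0=r^2/4$. Each internal node of positive height is independently *special* with probability $1/r$. Heights pass to children as follows.

- All children of a special node have height $H(v)-1$.
- At any other node of positive height, half the children have height $H(v)+1$ and half have height $H(v)-1$.
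- The children of a node of height zero have height zero.

A node has $d(v)=2(H_0+H(v)-1)$ children, except that in "world $Q$" a special node has $d(v)+2$. In "world $R$" there is no exception. Every internal node has between $r^2/4$ and $4n$ children.

In both worlds, define

$$Z_R(\text{root})=1,\qquad Z_R(\text{child of }v)=\frac{Z_R(v)}{d(v)},\qquad Z_Q(v)=Z_R(v)\,\frac{H_0+H(v)}{H_0}.$$

At a prefix ending inside a label, each player sums its values over the matching children. Off the tree it answers zero. Each player samples by descending the tree, choosing among matching children in proportion to its own values.

In world $R$, let $\psi=Z_R$ on the leaves. In world $Q$, let $\psi=Z_Q$ on the leaves. Elsewhere $\psi=0$. Summing over children shows that each player is exact in its own world. At the root, $Z_Q=2$ and $Z_R=1$.

**(b) What the referee sees.** Suppose it makes $T\le r/100$ runs. We reveal the tree gradually. A node is *known* once its label and height have been revealed. To *open* a node is to reveal whether it is special, and to make all its children known.

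For a run at $\sigma$, open the deepest known node $v$ which is a prefix of $\sigma$. If a sample is to be drawn, choose its child $v'$ of $v$ and open $v'$. Then choose the next node $v''$, and make the rest of the sampled path known. These steps stop early at a leaf. An evaluation of $\psi$ anywhere other than a known leaf is answered with zero, and reveals nothing.

There are four bad events:

1. A run or evaluation extends an unknown child of its deepest known prefix.
2. The node $v''$ has already been opened, or has a known child.
3. A special node is opened.
4. A leaf of positive height becomes known.

Until a bad event occurs, this procedure answers correctly. Moreover, an unopened node has at most one known child, whose label and height have the same law in both worlds. So the two worlds can be coupled to give the same answers until then.

Each run or evaluation causes event 1 with probability at most $4n/(2^\ell-1)$. Its total probability is below $0.005$ in each world.

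Each earlier run opens or extends nodes along a single path. So at most $T$ children of $v'$ can cause event 2, and each is chosen with probability at most $2/d(v')\le8/r^2$. The total is at most $8T^2/r^2<0.001$.

At a non-special node of positive height, either player steps down with probability at least $1/4$. By Bayes' rule, an unopened node is special with conditional probability at most $4/r$. Event 3 therefore has probability at most $8T/r$.

For event 4, put $\Phi(v)=H(v)+\operatorname{depth}(v)/(2r)$. Along a fresh sampled path, while the height is positive, its expected increment is at most

$$(1-1/r)(1+1/H_0)-1\le-\frac3{4r}.$$

So the increments of $\Phi$ have mean at most $-1/(4r)$ and range $2$. By Hoeffding's lemma, $e^{\Phi/(2r)}$, stopped at height zero, is a supermartingale. The path raises $\Phi$ by $z$ or more with probability at most $e^{-z/(2r)}$.

Each run therefore increases the maximum of $\Phi$ over known nodes of positive height by at most $3+2r\le3r$ in expectation. This maximum starts at $r^2/4$, and event 4 requires it to reach $r^2/2$. Event 4 thus has probability at most $12T/r$.

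Altogether, the referee's views of the two worlds are within total variation $20T/r+0.02<1/3$. It cannot be right with probability $2/3$ in both.

**(c) Removing the zeros.** Add $2^{-n}$ to $\psi$ everywhere, and add $2^{f(\sigma)-n}$ to each estimate. Mix each sampler with the uniform distribution in the corresponding proportion. The exact player remains exact, and the estimates of $Z$ become $3$ and $2$. Every new answer can be simulated from one old answer, so the bound persists. □

### 4.2 Marginals

**Theorem 5.** *Let $n$ be a multiple of $4$. In the marginal interface, a referee which uses arbitrary conditions and evaluates $\psi$ at most $2^{n/4}/6$ times needs at least $\sqrt n/96$ runs. A deterministic referee needs more than $n/4$.*

*Proof.* Choose a uniformly random perfect matching of the variables, and a random parity for each pair. Let $C$ be the set of the $2^{n/2}$ assignments satisfying these parities.

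Player $Q$ performs exact inference for $1+2^{n/2}1_C$, and player $R$ for the constant function $1$. Their estimates of $Z$ differ by a factor of two. The true $\psi$ is one of these two functions. The referee sees the same answers in both cases until it evaluates $\psi$ at a point of $C$. So when $\psi=1$, it must evaluate such a point with probability at least $1/3$.

For a run at $\sigma$, expose the pairs of the variables fixed by $\sigma$, one at a time. Stop when $\sigma$ violates an exposed pair or when all its variables are exposed. Either way, the exposed pairs determine the answer.

While at least $\sqrt n$ other fixed variables remain unexposed, each exposure finds a violation with probability at least $1/(2\sqrt n)$. A run therefore exposes at most $2\sqrt n+\sqrt n+1\le4\sqrt n$ pairs in expectation.

While at least $n/4$ pairs are unexposed, any given point lies in $C$ with probability at most $2^{-n/4}$. By Markov's inequality, a referee making $T$ runs finds $C$ with probability at most $16T/\sqrt n+1/6$. This proves the first claim.

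Against a deterministic referee we choose the pairs as we go. If $\sigma$ fixes two unexposed variables, pair them with a parity which $\sigma$ violates. If it fixes just one, pair that variable arbitrarily. After $n/4$ runs, at least $n/4$ pairs remain to be chosen. Fix their matching. Their possible parities give at least $2^{n/4}$ disjoint sets $C$, and one of these avoids every evaluated point. □

Adding independent variables shows that the exponent of $w$ in Theorem 3(ii) is also optimal.

## 5 DISCUSSION AND FUTURE WORK

The game extends to a competition among many algorithms, one of which is accurate. While the highest and lowest estimates of $\log Z$ differ by at least $12n\delta$, play those two against each other and discard the loser. Errors are one-sided, so repeating each search makes it very unlikely that the accurate entrant is discarded. Every survivor is then within $(12n+1)\delta$ of $\log Z$.

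Theorem 1 also gives a substitute for bisection in randomized computations. Suppose two parties predict the acceptance probability of a program after each prefix of its $n$ coin tosses. One is exact, and they differ by $\epsilon$ at the start. Let $P$ be uniform, let $Y$ be the difference of the predictions, and let the test check that each party's prediction is the average of its two successors. The search ends at an inconsistency, or at a complete sequence of tosses on which the program can be run. This exposes the wrong party after $O(n^{1/3}\log(2n)\log(2/\epsilon))$ queries in expectation.

Several limitations remain. As in Theorem 3 of [1], the better player must be very accurate, and our hypothesis concerns its estimates of $\log Z$ as well. The opponent may be arbitrary, but may not adapt its estimates to the course of play. Our lower bounds treat $\psi$ as a black box, and we have not tested the game experimentally.

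We do not know whether a free choice of variable order can beat $n^{1/3}$ for sampling players. Nor do we know whether a sublinear game exists for players who report only marginals and accept no gate variable. A further question is whether the fouls found by the game, which identify particular errors in particular regions, can be used to improve the losing approximation.

## References

[1] F. Eaton. A conditional game for comparing approximations. In *AISTATS*, PMLR 15:63–71, 2011.

[2] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

[3] R. Canetti, E. Linder, and C. Wagaman. Refereed learning. arXiv:2510.05440, 2025.

[4] S. Hirahara. Identifying an honest $\mathrm{EXP}^{\mathrm{NP}}$ oracle among many. arXiv:1502.07258, 2015.

[5] R. Canetti, B. Riva, and G.N. Rothblum. Refereed delegation of computation. *Information and Computation*, 226:16–36, 2013.

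[6] J. Brown-Cohen, G. Irving, and G. Piliouras. Scalable AI safety via doubly-efficient debate. In *ICML*, 2024.

[7] N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. In *STOC*, 2024.

[8] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

[9] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[10] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[11] A.M. Garsia and S.C. Milne. A Rogers–Ramanujan bijection. *Journal of Combinatorial Theory, Series A*, 31(3):289–339, 1981.

[12] R.M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

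[13] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.

[14] N. Robertson and P.D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7(3):309–322, 1986.

[15] T. Minka and J. Winn. Gates. In *Advances in Neural Information Processing Systems 21*, 2008.
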